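# Online VM Auctions with Small Bids: Optimal Competitive Ratios Beyond the Leading Logarithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Huang, Wu, Li and Lau introduced online auctions for virtual machines (VMs) with time-varying demands, advance reservations and server costs. We determine how good such auctions can be for small bids and one resource on identical servers. Let each VM last at most $D$ of the $T$ time slots, and let $N=\min\{T,2D-1\}$ grow while costs and value bounds stay fixed.

With linear costs, the optimal competitive ratio is $\ln(\chi N)+\ln\ln N+1+o(1)$, where $\chi$ is the ratio of the largest to the smallest net value per unit of demand. With superlinear power costs, the term $\ln\ln N$ disappears. We then determine the constant term up to an explicit error, which is below $0.1$ for cubic costs. The lower bounds hold for the welfare of every randomized online algorithm. The upper bounds hold for the profit of a truthful posted-price auction, measured against the optimal welfare.

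Under linear costs, a second-order term also appears for VMs of constant size. With advance reservations it is $(1+o(1))\ln\ln D$. Without them it is at least $\ln\ln\min\{\chi,D\}-o(1)$ when $\chi$ and $D$ both grow and $T\ge2D$.

**Keywords:** Cloud Computing; Auction; Online Algorithms; Lower Bounds; Posted Prices

## 1. INTRODUCTION

A cloud provider must answer each request for a VM before it sees the next one. If requests are small and all concern a single time slot, the cost of this uncertainty is known exactly. The optimal competitive ratio is $1+\ln\chi$ when values per unit lie in $[1,\chi]$ [2].

Zhang et al. [1] proposed a richer model. A VM spans many slots, may change size while it runs, and may be booked ahead. The provider pays a linear or superlinear cost for the load on each server. They gave posted-price auctions for welfare and profit, but no lower bounds.

In related models, logarithmic dependence on the duration is known to be necessary [3, 4]. For VMs of constant size and integer duration that start on arrival, Ekbatani et al. [5] achieve $\ln(\chi D)+\ln\ln\max\{\chi,D\}+O(1)$, against a lower bound of $\ln(\chi D)+\Omega(1)$. When $\chi=1$ they achieve $H_D+2$, where $H_D$ is the harmonic number. This suggests that the double logarithm might be an artifact of exponential pricing. We show that no algorithm can avoid it in the model of [1] with linear costs.

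**Our Contributions.** The following statements concern small bids and one resource on identical servers. Values per unit of demand lie in $[L,U]$. Unless stated otherwise, these bounds and the costs are fixed as $N\to\infty$.

*First*, for a linear cost $hy$ with $h<L$, put $\chi=(U-h)/(L-h)$. The optimal ratio is
$$\ln(\chi N)+\ln\ln N+1+o(1).\tag{1}$$
The answer is the same for welfare without incentive constraints and for truthful profit against the optimal welfare.

*Second*, for a superlinear cost $f(y)=hy^{1+\beta}$ with capacity $C$ and conjugate $f^*$, both optimal ratios lie between $A-\Delta-o(1)$ and $A+o(1)$, where
$$A=\ln\frac{Nf^*(U)}{Cf'(C)}+\beta,\qquad \Delta=\frac\omega\beta+\ln\Big(1-\frac\omega{1+\beta}\Big),\qquad \omega=\min\Big\{1,\frac{f'(C)}U\Big\}.\tag{2}$$
Here $\Delta\le1/\beta-\ln(1+1/\beta)$, which is below $0.1$ for $\beta=2$. So superlinear costs remove the double logarithm. They do not remove $\ln N$, and the duration-independent ratio stated in [1, Theorem 3] cannot hold.

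*Third*, under linear costs we obtain the double logarithm using only VMs of constant size. With advance reservations, the ratio is at least $\ln(\chi D)+\ln\ln D-\ln\ln\ln D-O(1)$, even for $\chi=1$. Without them, it is at least $\ln(\chi D)+\ln\ln\min\{\chi,D\}-o(1)$ when $\chi$ and $D$ both grow and $T\ge 2D$. The latter bound closes the integer-duration gap of [5], up to an additive constant, whenever $\ln\chi=\Theta(\ln D)$.

**Organization.** Sec. 2 reviews earlier work, and Sec. 3 gives the model and the lower-bound framework. Secs. 4 and 5 treat time-varying and constant demands. Sec. 6 presents the auction, and Sec. 7 lists the remaining gaps.

## 2. RELATED WORK

Exponential prices for online admission control go back to Awerbuch, Azar and Plotkin [6], and were developed for packing programs by Buchbinder and Naor [7]. Lipton and Tomkins [3] proved a logarithmic lower bound for interval scheduling. Sun et al. [4] obtained order-optimal ratios for knapsacks with departures. Ekbatani et al. [5] found the leading constant for jobs that start on arrival, and Chen et al. [8] give a single-server lower bound of the form $H_D+\ln\chi$. None of these lower bounds has a growing second-order term.

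For fractional matching in $k$-uniform hypergraphs, Tröbst and Udwani [9] achieve $(\ln k+\ln\ln k)/(1-1/\ln k)$ and prove a lower bound of $(1-o(1))\ln k$. Our price function for linear costs has the same form as those in [5, 9]. A hypergraph adversary has an unlimited supply of vertices. Ours has only $N$ slots, and in Sec. 5 it may request only intervals.

Production costs were introduced by Blum et al. [10]. Huang and Kim [11] characterized the optimal welfare ratio for convex costs by a differential equation. Tan et al. [12] did so for a single resource with a capacity and bounded values. Our auction uses this primal-dual method and the random price multiplier of Awerbuch, Azar and Meyerson [13], as does [1]. We change the price functions and the distribution of the multiplier.

Our lower bounds use two classical devices: a value that rises and then collapses, as in one-way trading [14], and random elimination, as in online matching [15]. The new ingredient is to bundle expensive slots with slots priced below $L$. The cheap slots thereby come into use while their prices are still of order $L/\ln N$.

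## 3. PROBLEM MODEL

### 3.1 Servers and Bids

There are $S$ servers, $R$ resources and $T$ slots. A load $y\in[0,C_{rs}]$ of resource $r$ on server $s$ costs $f_{rs}(y)=h_{rs}y^{1+\beta_{rs}}$ per slot, and larger loads are forbidden. The cost is *linear* if $\beta_{rs}=0$, which includes zero cost. It is *superlinear* if $h_{rs},\beta_{rs}>0$. Its conjugate is $f^*_{rs}(p)=\max_{0\le y\le C_{rs}}\{py-f_{rs}(y)\}$.

Bid $i$ has a window of at most $D\le T$ consecutive slots, demands $d_{ir}(t)\ge0$ in that window, and a value $b_i$. Its *volume* is $\mathrm{vol}_{ir}=\sum_td_{ir}(t)$. The provider knows bounds $0<L_r\le U_r$ with
$$L_r\,\mathrm{vol}_{ir}\le b_i\le U_r\,\mathrm{vol}_{ir}\qquad\text{for every }r.$$

Bids are submitted at distinct instants, no later than the first slot of their window. Many may be submitted during one slot. Each is at once rejected or placed irrevocably on one server. Bids are *$\varepsilon$-small* if $d_{ir}(t)\le\varepsilon C_{rs}$ always holds.

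### 3.2 Optimal Competitive Ratios

Welfare is accepted value minus server cost, and profit is payment minus server cost. Let $OPT$ be the optimal offline welfare. An algorithm is $\alpha$-competitive if its expected objective is at least $OPT/\alpha$ on every fixed bid sequence.

Let $\alpha_W$ be the infimum of the achievable welfare ratios, over all $\varepsilon>0$ and all randomized online algorithms for $\varepsilon$-small bids. Define $\alpha_P$ likewise for the profit of truthful, individually rational auctions. Profit is measured against $OPT$, as in the proofs of [1]. Hence $\alpha_W\le\alpha_P$.

### 3.3 A Framework for Lower Bounds

All lower bounds use $R=1$ and identical servers. Choose units so that $C=1$. If the cost is linear, subtract $h\cdot\mathrm{vol}$ from each value, which preserves welfare and makes the cost zero. Finally, scale money so that $L=1$. In the linear case we then have $U=\chi$.

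A *batch* with demands $d(t)\in[0,1]$ and value $v$ consists of $Sk$ identical bids with demands $d(t)/k$ and value $v/k$, for an integer $k\ge1/\varepsilon$. The offline solution takes a batch by placing $k$ of its bids on each server. We measure welfare per server from now on.

The adversary runs a random process that offers a bounded number of batches and does not depend on the algorithm. For the analysis, it also maintains a *price* $p(t)\ge0$ for each slot.

**LEMMA 1.** *Suppose that every price is a martingale, and that every batch satisfies $v\le\sum_td(t)p(t)$ when it is offered. Let $\mu$ be the sum of the initial prices. Then every online algorithm has expected welfare at most $\mu$, so its ratio is at least $\mathbb E[OPT]/\mu$.*

PROOF. Fix the algorithm's coins. The accepted fraction $x_j$ of batch $j$ is determined by the history up to that offer. If $p^{\rm end}$ denotes the final prices, the martingale property gives
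$$\mathbb E[x_jv_j]\le\mathbb E\Big[x_j\sum_td_j(t)p^{\rm end}(t)\Big].$$
Capacity gives $\sum_jx_jd_j(t)\le1$. So the expected accepted value is at most $\mathbb E\sum_tp^{\rm end}(t)=\mu$, and costs are nonnegative. □

We use one martingale repeatedly. A set of slots with total price $x_0$ *climbs to* $x_1\ge x_0$ as follows. Its prices grow in proportion, and their total, the *level*, reaches $x\in[x_0,x_1]$ with probability $x_0/x$. The climb *succeeds* if it reaches $x_1$. Otherwise it *fails*, and these prices drop to zero. The highest level $X$ is the *peak*. It satisfies
$$\mathbb E[X\mathbf 1_{\rm fail}]=x_0\ln\frac{x_1}{x_0},\qquad\mathbb E[X]=x_0\Big(1+\ln\frac{x_1}{x_0}\Big).\tag{3}$$

In a climb *with offers*, one batch of value $j$ is offered for each integer $j\ge1$ that occurs as the integer part of the level. The last offer has value $\lfloor X\rfloor$, and there is none if $X<1$. Different climbs are independent and run one after another.

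## 4. LOWER BOUNDS FOR TIME-VARYING DEMANDS

### 4.1 Instance Design

The instance maintains a population of slots of different ages, with older slots priced higher. Each round requests the population in $m$ equal groups, strikes out one group at random, and brings in new slots. The oldest survivors then climb one by one.

**Parameters.** Put
$$n=\ln N,\quad m=\lfloor e^{\sqrt n}\rfloor,\quad\rho=\frac m{m-1},\quad M=\lfloor N/m^{12}\rfloor,\quad Q=m^3.$$
Let $K$ be the largest integer with $M\rho^{-K}\ge m^3$. Then $K\le mn$ and $K/m=(1-o(1))n$.

Define $M_0=M$, $k_a=\lfloor M_a/m\rfloor$ and $M_{a+1}=(m-1)k_a$. Since $M_{a+1}\ge M_a/\rho-(m-1)$, induction gives $M_a\ge M\rho^{-a}-m(m-1)$. Therefore
$$(1-1/m)M\rho^{-a}\le mk_a\le M_a\le M\rho^{-a}\qquad(0\le a\le K).\tag{4}$$

A slot of age $a$ has price $p_a=p_0\rho^a$. The remaining choices depend on the cost.

- For zero cost, let $p_0=\rho m/K$ and $\bar y(p)=1$.
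- For superlinear cost, let $\kappa=f'(1)$, fix a constant $p_0\in(0,\kappa)$, and let $\bar y(p)=\min\{1,(p/\kappa)^{1/\beta}\}$.

In both cases $f^*(p)=p\bar y(p)-f(\bar y(p))$ and $(f^*)'=\bar y$. Put $\nu=QMp_0$, so that $\nu=O(N/m^9)$.

**Slots.** A *cohort* of age $a$ is a set of $M_a$ slots of price $p_a$. Initially there is one active cohort of each age $0,\dots,K-1$, and there are $Q$ waiting cohorts of age $0$. All other slots have price zero, so
$$\mu\le(Q+K)Mp_0\le(1+1/m)\nu.\tag{5}$$

Let $z=2\lceil N/m\rceil$ and $N'=\min\{N,2D-z\}$. The windows $I_1=[1,D]$ and $I_2=[N'-D+1,N']$ share at least $z$ slots. Reserve $z$ shared slots for the cohorts and for a disjoint *small pool* of $\lceil N/m\rceil$ slots. The other $W=N'-z=(1-o(1))N$ slots of $[1,N']$ form the *large pool*.

To *pad* a batch means to add volume evenly over a pool. Every batch has window $I_1$ unless stated otherwise.

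**Rotation.** Repeat the following round $Q$ times.

1. From the active cohort of each age $a$, cut $m$ disjoint parts of $k_a$ slots. Leftover slots keep their prices and are never requested again. Group $j$ is the union of the $j$th parts.
2. For each group, offer a batch with demand $\bar y(p_a)$ on its slots of age $a$ and value $v=\sum_{a<K}k_ap_a\bar y(p_a)$. Pad it on the small pool to volume $v$.
3. *Strike* one group uniformly at random. Its prices drop to zero. Prices in the other groups are multiplied by $\rho$, and their slots age by one.
4. Slots that reach age $K$ leave the rotation and become *cores*. One waiting cohort becomes active.

For the padding to be nonnegative, it suffices to check $v\ge M$, because $\sum_ak_a\le M$ by (4). Each age with $\bar y(p_a)=1$ contributes at least $Mp_0/(\rho m)$ to $v$. For zero cost these contributions add up to $M$. For superlinear cost there are $K-O(m)$ such ages, so $v\ge(1-o(1))p_0nM\ge M$.

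**Climbs.** The rotation produces $G=QM_K\le2m^6$ cores, and
$$(1-1/m)\nu\le Gp_K\le\nu.\tag{6}$$
Each core now climbs with offers to $V=U\bar y(U)W$. An offer of value $x$ has demand $1$ on the core and is padded to volume $x/U$. This is possible since $p_K\to\infty$. The padding uses the small pool if $x\le m\nu$, and the large pool otherwise.

An offer on the large pool is submitted in two pieces, with windows $I_1$ and $I_2$. The first carries the padding inside $I_1$, and the second carries the rest, if any. The value and the core demand are divided in the same proportion.

Every batch has value per unit $L$ or $U$, and the hypotheses of Lemma 1 hold.

### 4.2 Analysis

**THEOREM 1.** *Consider one resource on identical servers, with fixed costs and value bounds, and let $N\to\infty$.*

*(a) For linear costs with $h<L$, we have $\alpha_W\ge\ln(\chi N)+\ln\ln N+1-o(1)$.*

*(b) For superlinear costs, we have $\alpha_W\ge A-\Delta-o(1)$, with $A$ and $\Delta$ as in (2).*

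PROOF. The offline solution takes the batch of every struck group. It also takes the last offer of a core whenever all other cores have peak at most $m\nu$.

*(i) Feasibility and the small pool.* No cohort slot is used twice. At most one chosen offer uses the large pool, and its load there is at most $\bar y(U)\le1$.

The volume placed on the small pool is at most
$$Qv+Gm\nu\le n\nu+2m^7\nu=O(N/m^2),$$
so its load is $O(1/m)$. In the superlinear case, its cost is at most $O(m^{-\beta})$ times the chosen value. The expected chosen value is $O(n\nu)$ by (3) and (6). So the small pool costs $o(\nu)$ in expectation, and we leave it out below.

*(ii) The rotation.* Each struck batch yields welfare $\sum_{a<K}k_af^*(p_a)$. The function $f^*(x)/x$ is nondecreasing with values in $[0,1]$, and $\ln\rho\le1/(m-1)$. By (4), the $Q$ rounds yield at least
$$\Big(1-\frac1m\Big)\frac\nu m\sum_{a<K}\frac{f^*(p_a)}{p_a}\ \ge\ \nu\Big(\int_{p_0}^{p_K}\frac{f^*(x)}{x^2}\,dx-O(n/m)\Big).\tag{7}$$

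*(iii) The climbs.* Let $c(x)=Wf(x/(UW))$, which bounds the large-pool cost of an offer of value $x$. Since $f^*(x)=x-f(1)$ for $x\ge p_K$, the last offer of a core with peak $X$ yields at least $f^*(X)-c(X)-1$. The distribution of $X$ gives
$$\mathbb E f^*(X)=f^*(p_K)+p_K\int_{p_K}^V\frac{\bar y(x)}x\,dx,\qquad\mathbb E\,c(X)\le p_K\int_0^V\frac{c'(x)}x\,dx.$$
Call the last integral $\Gamma$. For zero cost, $\Gamma=0$. For superlinear cost, $c'(x)=\omega(x/V)^\beta$, so $\Gamma=\omega/\beta$.

The other cores all have peak at most $m\nu$ with probability at least $1-Gp_K/(m\nu)\ge1-1/m$. This event is independent of $X$. By (6), the climbs yield in expectation at least
$$\nu\Big(\frac{f^*(p_K)}{p_K}+\int_{p_K}^V\frac{\bar y(x)}x\,dx-\Gamma-o(1)\Big).\tag{8}$$

*(iv) The ratio.* Integrate by parts in (7), add (8), and apply Lemma 1 with (5). We obtain
$$\alpha_W\ge\frac{f^*(p_0)}{p_0}+\int_{p_0}^V\frac{\bar y(x)}x\,dx-\Gamma-o(1).$$
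For zero cost, the right side is $1+\ln(V/p_0)-o(1)$. Here $V=(1-o(1))\chi N$ and $p_0=(1+o(1))/\ln N$, which proves (a).

For superlinear cost, the right side is at least
$$\beta\big(1-(p_0/\kappa)^{1/\beta}\big)+\ln\frac{NU\bar y(U)}\kappa-\frac\omega\beta-o(1).$$
We have $f^*(U)=U\bar y(U)(1-\omega/(1+\beta))$, and $p_0>0$ is arbitrary. This proves (b). □

The ratio in [1, Theorem 3] does not depend on $D$ or $T$, so it conflicts with (b). Its proof assumes that a marginal price of $U_r$ prevents further sales of a full slot. A bid that spans many slots can afford that price in one of them.

The ratio in [1, Theorem 8] assumes that $OPT$ is large. It would equal $2\ln2$ on the following instances, which satisfy that assumption.

**PROPOSITION 1.** *Let $R=S=1$, $h=0$ and $L=U$. For arbitrarily large $T$, every online algorithm has welfare ratio at least $(1-o(1))\ln T$ on instances in which every window is $[1,T]$ and $OPT=TLC$.*

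The proof is in Appendix A.

## 5. EXTENSION TO CONSTANT DEMANDS

In this section costs are linear, and every batch has demand $1$ throughout its window. We identify a batch with its interval. The rotation is no longer available, so we replace it by nested intervals.

### 5.1 A Common Opening

Take a block of $w$ consecutive slots, labelled $1,\dots,w$, and write $H=H_w$. Give slot $t$ the initial price $1/t$, and give slots outside the block price zero. Thus $\mu=H$.

Let the block climb to level $w$. When its prices have grown by the factor $\ell/H_\ell$, the interval $[1,\ell]$ has total price $\ell$. At that moment, offer it with value $\ell$. Do this for $\ell=1,\dots,w$. If the climb fails, the instance ends. Otherwise slot $t$ now has price $p_t=w/(tH)$.

Given a top value $V\ge w$, define
$$\Phi(p)=\sum_tp_t\Big(1+\ln\frac V{p_t}\Big).$$
By (3), this is the expected sum of the peaks if each slot climbs alone to $V$.

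**LEMMA 2.** *Suppose that a successful opening can be continued, under the hypotheses of Lemma 1, so that the conditional expectation of $OPT$ is at least $\Phi(p)-\delta w$. Then every online algorithm has ratio at least $\ln(VH)-\delta$.*

PROOF. The interval $[1,\ell]$ is offered with probability $H_\ell/\ell$. Put $\Sigma=\sum_{\ell\le w}H_\ell/\ell$. Taking the last interval of a failed opening contributes $\Sigma-H$ to $\mathbb E[OPT]$. Successful openings have probability $H/w$, and contribute at least
$$\frac Hw\big(\Phi(p)-\delta w\big)=H\big(1+\ln(VH)-\delta\big)-\sum_{t\le w}\frac1t\ln\frac wt.$$
Since $\ln(w/t)\le\sum_{\ell=t}^w1/\ell$, the last sum is at most $\Sigma$. Hence $\mathbb E[OPT]\ge H(\ln(VH)-\delta)$, and Lemma 1 applies. □

It remains to collect almost all of $\Phi(p)$, although long intervals through neighbouring slots overlap.

### 5.2 VMs That Start on Arrival

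**THEOREM 2.** *Consider one resource on identical servers with linear costs, $h<L$ and $T\ge2D$. Restrict to bids of constant demand whose window begins in the slot of submission. As $\min\{\chi,D\}\to\infty$,*
$$\alpha_W\ge\ln(\chi D)+\ln\ln\min\{\chi,D\}-o(1).$$

PROOF. Let $V=\chi D$ and $w=\min\{D,\lfloor\chi/\ln^2\chi\rfloor\}$. Submit the opening during slot $1$. If it succeeds, then for $t=1,\dots,w$ in order, let slot $t$ climb with offers to $V$. An offer of value $x$ is submitted during slot $t$ and requests the $\lceil x/\chi\rceil$ slots starting there. Its value per unit lies in $[1,\chi]$.

Let $X_t$ be the peak of slot $t$. Call $t$ *beaten* if another slot has peak at least $\max\{X_t,\chi\}$. The offline solution takes the last offers of all unbeaten slots. This is feasible: if all peaks are below $\chi$, the offers are distinct single slots, and otherwise at most one slot is unbeaten.

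Given $X_t$, slot $t$ is beaten with probability at most $w/\max\{X_t,\chi\}$. Since $1/H\le p_t\le\chi$, equation (3) gives
$$\mathbb E[X_t\mathbf 1_{t\text{ beaten}}]\le\frac w\chi\,\mathbb E\min\{X_t,\chi\}\le\frac w\chi\,p_t\big(1+\ln(\chi H)\big).$$
Rounding $X_t$ down loses at most $\mathbb E\min\{X_t,1\}\le2\sqrt{p_t}$, and $\sum_t2\sqrt{p_t}\le4w/\sqrt H$. So Lemma 2 applies with
$$\delta=\frac w\chi\big(1+\ln(\chi H)\big)+\frac4{\sqrt H}=o(1).$$
Finally, $\ln H=\ln\ln\min\{\chi,D\}+o(1)$. □

These instances belong to the large-capacity, integer-duration model of [5]. The upper bound $\ln(\chi D)+\ln\ln\max\{\chi,D\}+O(1)$ of [5, Theorem 4.1] is therefore optimal up to an additive constant when $\ln\chi=\Theta(\ln D)$.

### 5.3 Advance Reservations

When $\chi$ is small, a high value requires a long interval. We then separate the slots by repeated bisection, with one half of the block extending left and the other extending right.

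**THEOREM 3.** *Consider one resource on identical servers with linear costs, $h<L$ and fixed $\chi\ge1$. Restrict to bids of constant demand, with advance reservations allowed. As $D\to\infty$,*
$$\alpha_W\ge\ln(\chi D)+\ln\ln D-\ln\ln\ln D-O(1).$$

PROOF. In this proof, put
$$n=\ln D,\quad\Lambda=n^3,\quad k=\Big\lfloor\frac n{4\ln n}\Big\rfloor,\quad w=2^k,\quad D'=\lfloor D/3\rfloor,\quad V=\chi D'.$$
Place the block at slots $D'+1,\dots,D'+w$, and submit all bids during the first slot. Let $x_j=\Lambda^jwH$. Then $x_k\le D^{3/4+o(1)}\le V$.

A *left arm* of value $x$ for a sub-block is the interval of $\min\{x,D'\}$ slots that ends where the sub-block ends. A *right arm* has the same length and begins where the sub-block begins. Arms lie within $[1,D]$, and their value per unit lies in $[1,\chi]$ when $x\le V$.

After a successful opening, let the whole block climb to $x_0$, offering right arms. Stop if it fails. Otherwise every slot of the block has price at least $1$. From then on, the level of each surviving sub-block is at least its width, so its arms contain it, as Lemma 1 requires.

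At stage $j<k$, the current block has $2^{k-j}$ slots and total price $x_j$. Its two halves climb independently to $x_{j+1}$. The left half offers left arms and the right half offers right arms. If exactly one half succeeds, it becomes the current block. Otherwise the instance ends. At stage $k$, the single remaining slot climbs to $V$, offering right arms.

Let $Z$ be the sum of the one or two peaks in the last step played, except that $Z=0$ if both halves succeeded. The arms of the two halves are disjoint, so $OPT\ge Z-2$.

We claim that at stage $j$, with prices $p'$ on the current block,
$$\mathbb E[Z]\ge(1-1/\Lambda)^{k-j}\,\Phi(p').\tag{9}$$
For $j=k$, this is (3). For the inductive step we use the identity
$$\Phi(p'')=x\ln c+\Phi(cp'')/c,\tag{10}$$
which holds for any price vector $p''$ of total $x$ and any $c\ge1$.

Take $p''$ to be the prices on one half, and let $c=x_{j+1}/x$. Independently of this half, the other half fails with probability at least $1-1/\Lambda$. Condition on that event. Failures of our half contribute $x\ln c$ through its own peak, by (3). With probability $1/c$ our half succeeds and enters the next stage with prices $cp''$. Both terms in (10) are nonnegative. By induction, this half therefore contributes at least $(1-1/\Lambda)^{k-j}\Phi(p'')$. Adding the two halves proves (9).

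Apply (10) once more, to the climb from $w$ to $x_0$. After a successful opening we get $\mathbb E[Z]\ge(1-k/\Lambda)\Phi(p)$. Since $\Phi(p)=O(nw)$, Lemma 2 applies with $\delta=O(kn/\Lambda)+2/w=o(1)$. The theorem follows from $H=\Theta(n/\ln n)$. □

## 6. A MATCHING ONLINE AUCTION

We now allow any fixed $R$ and any fixed set of heterogeneous servers. We assume either that all costs are superlinear, or that all are linear with $\sum_rh_{rs}/L_r<1$ for each server. In these two cases, respectively, define
$$\lambda_{rs}=\frac{L_r}R,\qquad\lambda_{rs}=h_{rs}+\frac{L_r}R\Big(1-\sum_{r'}\frac{h_{r's}}{L_{r'}}\Big).$$
In both cases $\sum_r\lambda_{rs}/L_r=1$. For $R=1$, we have $\lambda=L$.

### 6.1 Auction Design

Put $n=\ln N$, $\gamma=n^{-3}$ and $\varepsilon=n^{-c}$, where the constant $c$ is large enough in terms of the fixed parameters. Put $\eta=1/n$ for linear costs and $\eta=3\gamma$ for superlinear costs. For a suitable $o(1)$ term, let
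$$\alpha=o(1)+\max_{r,s}\begin{cases}\ln\dfrac{N(U_r-h_{rs})}{\lambda_{rs}-h_{rs}}+\ln\ln N+1&\text{(linear)},\\[2ex]\ln\dfrac{Nf_{rs}^*(U_r)}{C_{rs}f_{rs}'(C_{rs})}+\beta_{rs}&\text{(superlinear)}.\end{cases}\tag{11}$$

**LEMMA 3.** *For large $N$, each pair $(r,s)$ has a nonnegative, nondecreasing, absolutely continuous price function $\phi$ on $[0,C]$ with the following properties, where subscripts are omitted.*

1. *$f^*(\phi(0))=0$.*
2. *$f'+(f^*\circ\phi)'/\alpha\le(1-\eta)\phi+(\eta-3\gamma)\lambda$ almost everywhere.*
3. *$\phi(y')\le\phi(y)+\gamma(\phi(y)+\lambda)$ whenever $y\le y'\le y+\varepsilon C$.*
4. *$f^*(\phi((1-\varepsilon)C))\ge Nf^*(U)$.*

Appendix B constructs these functions. Property 4 lets one full slot account for all the slots that can share a bid with it.

Let $y_{rs}(t)$ denote the current loads, and let $\bar\chi=\max_rU_r/L_r$.

**Algorithm 1: Posted-price auction.** On the arrival of an $\varepsilon$-small bid $i$:

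1. Call server $s$ *open* if $y_{rs}(t)\le(1-\varepsilon)C_{rs}$ for every $r$ and every $t$ in the bid's window. Reject the bid if no server is open.
2. Choose the open server that minimizes $\sum_{r,t}d_{ir}(t)\phi_{rs}(y_{rs}(t))$. Call the minimum $P_i$.
3. Set $q_i=\max\{P_i,\ \max_rL_r\mathrm{vol}_{ir}\}$.
4. Draw $\xi_i$ independently. It has density $1/(\alpha(\xi-1+\gamma))$ on $(1,\bar\chi]$, and equals $1$ with the remaining probability.
5. If $b_i\ge\xi_iq_i$, place the VM on the chosen server, charge $\xi_iq_i$, and update the loads. Otherwise reject the bid.

The density has total mass $O(\ln n/n)$. In particular, $\Pr[\xi_i=1]\ge1/2$ for large $N$.

### 6.2 Analysis

**THEOREM 4.** *Under the assumptions of this section, for large $N$ and $\varepsilon$-small bids, Algorithm 1 is feasible, truthful and individually rational. Its expected profit and expected welfare are both at least $OPT/\alpha$.*

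PROOF. *(i) Feasibility and incentives.* An open server has room for any $\varepsilon$-small bid. Fix each bidder's multiplier. Her price does not depend on her reported value. It cannot fall if she enlarges her demands or her window. It also cannot fall if she delays her bid, because loads only rise. She never pays more than she bids, so welfare is at least profit.

*(ii) Profit from one bid.* Let $\psi_{rs}=f_{rs}+(f_{rs}^*\circ\phi_{rs})/\alpha$. Let $g_i$ be the increase in $\sum_{r,s,t}\psi_{rs}(y_{rs}(t))$ that accepting bid $i$ would cause. Properties 2 and 3, together with $\sum_r\lambda_{rs}\mathrm{vol}_{ir}\le q_i$, give
$$g_i\le(1-\eta)P_i+\gamma(P_i+q_i)+(\eta-3\gamma)q_i.$$
Since $P_i\le q_i$, it follows that
$$q_i-g_i\ge(1-\eta)(q_i-P_i)+\gamma q_i.\tag{12}$$

Put $u_i=\max\{0,b_i-P_i\}$, with $u_i=0$ if no server is open. We claim that, conditional on the past,
$$\mathbb E\big[(\xi_iq_i-g_i)\mathbf 1_{i\text{ accepted}}\big]\ge u_i/\alpha.\tag{13}$$
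If no server is open or $b_i<P_i$, both sides vanish. Otherwise $q_i\le b_i\le\bar\chi q_i$. By (12), the event $\xi_i=1$ contributes at least $(1-\eta)(q_i-P_i)/2\ge(q_i-P_i)/\alpha$. The other multipliers contribute at least
$$\int_1^{b_i/q_i}\frac{(\xi-1+\gamma)q_i}{\alpha(\xi-1+\gamma)}\,d\xi=\frac{b_i-q_i}\alpha.$$
This proves (13). Sum it over all bids and use property 1. If $p_{rs}(t)=\phi_{rs}(y_{rs}(t))$ denotes the final prices, then
$$\alpha\,\mathbb E[\text{profit}]\ge\mathbb E\Big[\sum_iu_i+\sum_{r,s,t}f_{rs}^*(p_{rs}(t))\Big].\tag{14}$$

*(iii) Comparison with the optimum.* Call $(r,s,t)$ *full* if its final load exceeds $(1-\varepsilon)C_{rs}$. Define modified prices $\bar p$ as follows.

- If $(r,s,t)$ is full, set $\bar p_{rs}(t)=U_r$.
- If it is not full, but some $(r,s,t')$ with $|t-t'|<D$ is full, set $\bar p_{rs}(t)=\max\{p_{rs}(t),U_r\}$.
- Otherwise set $\bar p_{rs}(t)=p_{rs}(t)$.

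Each full triple affects at most $N$ slots, including its own. Property 4 therefore gives $\sum f^*(\bar p)\le\sum f^*(p)$.

Every bid $i$ and server $s$ satisfy
$$b_i\le u_i+\sum_{r,t}d_{ir}(t)\bar p_{rs}(t).\tag{15}$$
Indeed, if the window contains a full $(r,s,t)$, then $\bar p_{rs}\ge U_r$ throughout the window. Otherwise $s$ was open for $i$, and the sum in (15) is at least $P_i$.

Sum (15) over the optimal assignment and use $\bar py-f(y)\le f^*(\bar p)$. This gives $OPT\le\sum_iu_i+\sum f^*(\bar p)$ in every outcome, and (14) completes the proof. □

**COROLLARY 1.** *Consider one resource on identical servers, with fixed costs and value bounds, and let $N\to\infty$.*

*(a) For linear costs with $h<L$, both $\alpha_W$ and $\alpha_P$ are given by (1). If demands are constant and advance reservations are allowed, both equal $\ln(\chi D)+(1+o(1))\ln\ln D$.*

*(b) For superlinear costs, both lie between $A-\Delta-o(1)$ and $A+o(1)$.*

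PROOF. Combine Theorems 1, 3 and 4 with $\alpha_W\le\alpha_P$ and $D\le N<2D$. □

## 7. CONCLUDING REMARKS

For small bids and one resource on identical servers with linear costs, we have determined the optimal ratio in the model of Zhang et al. up to $o(1)$. Requiring truthfulness and counting only profit changes it by $o(1)$.

Three gaps remain. For superlinear costs, the bounds differ by the constant $\Delta$. For constant demands with advance reservations, they differ by $\ln\ln\ln D+O(1)$. For several resources or heterogeneous servers, we give an auction but do not show that its constant term is optimal.

## APPENDIX

### A. PROOF OF PROPOSITION 1

Use the zero-cost rotation of Sec. 4.1, treating $N$ as a free parameter. Let the horizon consist of the cohort slots alone, and let every window be the whole horizon. Then $QM\le T\le(Q+K)M$ and $\ln T=(1-o(1))n$.

Omit the padding, and give each batch a value equal to its volume $\sum_ak_a$. This value is at most $v$, so Lemma 1 applies to these batches. In place of the climbs, offer one last batch with demand $1$ on every slot outside the struck groups, again with value equal to volume.

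The struck groups and the last batch partition the horizon, so $OPT=T$. By (4), we have $\sum_{a<K}k_a\ge(1-2/m)M$. Hence the last batch is worth at most $KM+2QM/m=O(T/m)$. Every online algorithm therefore has expected welfare at most $\mu+O(T/m)\le(1+o(1))T/\ln T$. □

### B. PROOF OF LEMMA 3

Choose units so that $C=1$, and put $\theta=(1-\eta)\alpha$. All estimates below are uniform for $\alpha\in[n/2,2n]$. We may therefore choose the $o(1)$ term in (11) last.

**Linear costs.** Here $f^*(p)=\max\{0,p-h\}$. Let
$$\ell=(\eta-3\gamma)\lambda-\eta h=(1-o(1))\frac{\lambda-h}n,\qquad\phi(y)=h+\frac{\ell\,(e^{\theta y}-1)}{1-\eta}.$$
Property 1 is immediate, and property 2 holds with equality. It follows that $\phi'\le\alpha(\phi+\lambda)$. This gives property 3 once $e^{\alpha\varepsilon}\le1+\gamma$, for which $c\ge5$ suffices.

Property 4 holds if
$$\alpha\ge\frac{\ln(1+N(U-h)/\ell)}{(1-\eta)(1-\varepsilon)}=n+\ln n+\ln\frac{U-h}{\lambda-h}+1+o(1),$$
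which is the bound in (11).

**Superlinear costs.** Here $f'(y)=\kappa y^\beta$ and $\eta=3\gamma$. Let $\zeta=1/\ln n$ and $y_0=\beta/((1-\zeta)\alpha)$.

On $[0,y_0]$, set $\phi(y)=\kappa(y/y_0)^\beta$, which gives property 1. We have $(f^*)'(\phi(y))=y/y_0$ and $\phi'=\beta\phi/y$. Thus, for large $n$,
$$f'+(f^*\circ\phi)'/\alpha=(y_0^\beta+1-\zeta)\phi\le(1-\eta)\phi.$$

On $[y_0,1]$, let $\phi$ solve $\phi'=\theta\phi-\alpha f'$ with $\phi(y_0)=\kappa$. Explicitly,
$$\phi(y)=\kappa e^{\theta(y-y_0)}\Big(1-\alpha\int_{y_0}^yx^\beta e^{-\theta(x-y_0)}dx\Big)=\kappa e^{\theta(y-y_0)}\big(1-O(n^{-\beta})\big).$$
Since $y_0\ge\beta/\theta$, we have $y^\beta\le y_0^\beta e^{\theta(y-y_0)}$ on this interval. Hence $f'\le2y_0^\beta\phi$, and $\phi$ is increasing. In particular $\phi\ge\kappa$, so $f^*(\phi)=\phi-f(1)$ and property 2 holds with equality.

Over a distance of at most $\varepsilon$, the first piece increases by at most $\kappa\max\{1,\beta\}(\varepsilon/y_0)^{\min\{1,\beta\}}$. The second grows by a factor of at most $e^{\alpha\varepsilon}$. For large $c$, these quantities are at most $\gamma\lambda/2$ and $1+\gamma$, respectively. This gives property 3.

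Finally, $\phi(1-\varepsilon)=\kappa e^{\alpha-\beta-o(1)}$. So property 4 holds once $\alpha\ge\ln(Nf^*(U)/\kappa)+\beta+o(1)$, which is the bound in (11). □
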